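# Optimal control of anisotropic Allen–Cahn equations: estimates uniform in the interface thickness and the cost of a topology change

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the time-discrete and regularized control problem of Blank and Meisinger approximates the original one when the interface thickness $\varepsilon$ is small. First we prove that the optimal values differ by at most $C(\tau/\varepsilon^2+\sqrt\delta)$, where $\tau$ is the time step, $\delta$ is the regularization parameter and $C$ does not depend on $\varepsilon$. No spectral estimate or second order condition is assumed, and arbitrary topology changes are allowed. Then we show that $\tau=o(\varepsilon^2)$ is also necessary. If $\tau/\varepsilon^2$ tends to any $\kappa_0\in(0,1]$, the implicit Euler scheme splits a phase at a cost strictly below the true minimum. In one dimension the relative discount is of exact order $\kappa_0^2$, and the computed optimal control fails to split the phase when it is applied to the true equation.

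## 1 Introduction

This paper is concerned with the accuracy of discretized control problems for phase field models with thin interfaces. We work in the setting of Blank and Meisinger [5]. Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz domain, $Q=(0,T)\times\Omega$ and $0<\varepsilon\le1$. The Ginzburg–Landau energy is

$$\mathcal E(y)=\int_\Omega \varepsilon A(\nabla y)+\varepsilon^{-1}\psi(y)\,dx,\qquad \psi(y)=\tfrac14(y^2-1)^2 .$$

With $(\cdot,\cdot)$ and $\|\cdot\|$ referring to $L^2(\Omega)$, the control problem is

$$\min J(y,u)=\frac12\|y(T)-y_\Omega\|^2+\frac{\lambda}{2\varepsilon}\|u\|^2_{L^2(Q)}\tag{1.1}$$

subject to

$$\varepsilon(\partial_ty,\varphi)+\mathcal E'(y)\varphi=(u,\varphi)\quad\forall\varphi\in H^1(\Omega),\qquad y(0)=y_0.\tag{1.2}$$

In [5] the anisotropy $A$ is replaced by a smooth function $A_\delta$, with energy $\mathcal E_\delta$. The state equation is replaced by the implicit Euler scheme with step $\tau=T/N<\varepsilon^2$:

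$$\frac\varepsilon\tau(y_n-y_{n-1},\varphi)+\mathcal E_\delta'(y_n)\varphi=(u_n,\varphi)\quad\forall\varphi\in H^1(\Omega),\quad n=1,\dots,N.\tag{1.3}$$

We write $j$ and $j_{\tau,\delta}$ for the reduced cost functionals of the two problems, and $m$ and $m_{\tau,\delta}$ for their minima. The minimum of the regularized problem in continuous time is $m_{0,\delta}$. All three are attained [4].

It is shown in [5] that $m_{\tau,\delta}\to m$ as $\tau,\delta\to0$ for fixed $\varepsilon$. The state estimate behind this contains a Gronwall factor of the form $\exp(cT/\varepsilon^2)$, and the dependence on $\varepsilon$ is left open there. In the computations of [5], which include splitting and merging of phases, $T/\varepsilon^2\approx31$ and $\tau/\varepsilon^2\approx0.31$. So we ask: *how small must $\tau$ and $\delta$ be in terms of $\varepsilon$, and is the stability condition $\tau<\varepsilon^2$ enough?*

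For the uncontrolled isotropic equation, the usual way to avoid the exponential factor is a spectral estimate for the linearized operator [9], or a time-integrated version of it [3]. Chrysafinos and Plaka [7] carried this over to an isotropic control problem with control constraints. They bound the error of local minimizers polynomially in $1/\varepsilon$, assuming a spectral estimate and a second order condition. Sandberg [15] obtained rates for the optimal value in one dimension at fixed interface thickness. We know of no earlier estimate for the control problem that is uniform in $\varepsilon$, even in the isotropic case.

Our approach does not compare two states with the same control. We add a small feedback to the control, as in nudging methods [1], and estimate what this feedback costs. The feedback convexifies the energy, so that arguments for convex gradient flows in the style of Nochetto, Savaré and Verdi [13] apply.

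For the converse we use that the control cost in (1.1) is the Allen–Cahn action. In continuous time, raising the energy by $\sigma$ takes action at least $4\sigma$, and the reversed gradient flow achieves this [8]. Paths that first nucleate and then propagate interfaces are due to Kohn, Otto, Reznikoff and Vanden-Eijnden [10]; see also [12]. Minimal actions in discrete time are familiar from noisy maps [14]. What we add is that the implicit Euler scheme strictly undercuts $4\sigma$ for every positive ratio $\tau/\varepsilon^2<1$, and that this survives the limit $\varepsilon\to0$.

**Assumptions 1.1.**

a. The functions $A,A_\delta\in C^1(\mathbb R^d)$ and their derivatives vanish at $0$. The derivatives are strongly monotone with constant $\mu\in(0,1]$ and Lipschitz with constant $1/\mu$, and $|A_\delta'-A'|\le\eta<1$ on $\mathbb R^d$. Moreover
$$\kappa:=\tau/\varepsilon^2<1,\qquad \mathcal E(y_0)\le M,\qquad \|y_\Omega\|\le M .$$

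b. In addition, $|\mathcal E'(y_0)\varphi|\le M\varepsilon^{-1/2}\|\varphi\|$ for all $\varphi\in H^1(\Omega)$.

The data may depend on $\varepsilon$, and $A_\delta=A$ is allowed. By [5, Lemma 4.1], the anisotropies $A(p)=\frac12\big(\sum_l\sqrt{p^TG_lp}\big)^2$ of [2] and their regularizations are covered with $\eta=C\sqrt\delta$, after subtracting a constant from $A_\delta$.

Part b does not require an optimal profile. It holds for $y_0=\tanh(\phi/\varepsilon)$ if $\phi\in C^2(\overline\Omega)$ is a nonzero constant near $\partial\Omega$ and has $0$ as a regular value. Unless stated otherwise, constants $C$ depend only on $\Omega,T,\lambda,\mu$ and $M$.

Section 2 treats the time discretization. Section 3 treats the regularization and arrives at the first main result, Theorem 3.2:

$$|m_{\tau,\delta}-m|\le C\big(\tau/\varepsilon^2+\eta\big).$$

In Section 4 we split a cube along its middle plane. This gives the second main result, Theorem 4.4 with Corollary 4.5: as $\varepsilon\to0$, the scheme reproduces the optimal values for all data if and only if $\tau/\varepsilon^2\to0$.

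## 2 Uniform estimates for the time-discretized problem

We begin with a change of scale. Let $H$ be $L^2(\Omega)$ with the inner product $\langle v,w\rangle=\varepsilon^{-1}(v,w)$ and norm $\|\cdot\|_\varepsilon$. Put

$$s=t/\varepsilon^2,\qquad S=T/\varepsilon^2,\qquad s_n=n\kappa,\qquad I_n=(s_{n-1},s_n],\qquad f=\varepsilon u .$$

A dot denotes $d/ds$, and $\nabla\mathcal E_\delta$ is the gradient in $H$. The regularized equation and the scheme (1.3) become

$$\dot y+\nabla\mathcal E_\delta(y)=f,\tag{2.1}$$

$$D_n+\nabla\mathcal E_\delta(y_n)=f_n,\qquad D_n:=(y_n-y_{n-1})/\kappa .\tag{2.2}$$

Solutions $(y,f)$ with initial value $y_0$ are called *continuous* and *discrete pairs*, respectively. Sequences are identified with functions that are constant on each $I_n$. We measure controls and pairs by

$$\|f\|_*^2=\int_0^S\|f\|_\varepsilon^2\,ds=\varepsilon^{-1}\|u\|_{L^2(Q)}^2,$$

$$\operatorname{dist}\big((y,f),(z,\tilde f)\big)=\max_n\|y(s_n)-z(s_n)\|_\varepsilon+\|f-\tilde f\|_* .$$

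Since $J=\frac12\|y(S)-y_\Omega\|^2+\frac\lambda2\|f\|_*^2$ and $\varepsilon\le1$, we have

$$\big|J(y,f)^{1/2}-J(z,\tilde f)^{1/2}\big|\le C\operatorname{dist}\big((y,f),(z,\tilde f)\big).\tag{2.3}$$

The functional $\mathcal E_\delta+\frac12\|\cdot\|_\varepsilon^2$, extended by $+\infty$ outside $H^1(\Omega)$, is convex and lower semicontinuous on $H$. Hence, by [6, Chapter III], (2.1) has a unique solution $y\in H^1(0,S;H)$ for each $f\in L^2(0,S;H)$, and $\frac d{ds}\mathcal E_\delta(y)=\langle\nabla\mathcal E_\delta(y),\dot y\rangle$. By the contraction principle the same holds if a term that is globally Lipschitz in $y$ is added to $f$.

Let $\Phi=\mathcal E_\delta+\|\cdot\|_\varepsilon^2$. Its Bregman distance satisfies

$$B(v,w):=\Phi(v)-\Phi(w)-\Phi'(w)(v-w)\ge\tfrac12\|v-w\|_\varepsilon^2 .$$

Expanding the definitions gives the well-known three point identity

$$(\Phi'(z)-\Phi'(w))(z-v)=B(v,z)+B(z,w)-B(v,w)\ge\tfrac12\|z-w\|_\varepsilon^2-B(v,w).\tag{2.4}$$

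**Lemma 2.1.** *Let Assumptions 1.1.a hold. For continuous and discrete pairs, respectively, the quantities*

$$\sup_s\mathcal E_\delta(y)+\|\dot y\|_*^2+\|\nabla\mathcal E_\delta(y)\|_*^2,\qquad \max_n\mathcal E_\delta(y_n)+\sum_nB(y_{n-1},y_n)+\kappa\sum_n\|D_n\|_\varepsilon^2$$

*are bounded by an absolute constant times $\mathcal E_\delta(y_0)+\|f\|_*^2$.*

*Proof.* In the continuous case use $\frac d{ds}\mathcal E_\delta(y)=\langle f-\dot y,\dot y\rangle\le\frac12\|f\|_\varepsilon^2-\frac12\|\dot y\|_\varepsilon^2$ and (2.1).

In the discrete case, (2.2) and the definition of $B$ give

$$\mathcal E_\delta(y_n)-\mathcal E_\delta(y_{n-1})+B(y_{n-1},y_n)+\kappa(1-\kappa)\|D_n\|_\varepsilon^2=\kappa\langle f_n,D_n\rangle .$$

Half of the term $B$ is at least $\frac14\kappa^2\|D_n\|_\varepsilon^2$. With $\kappa<1$ and Young's inequality we obtain

$$\mathcal E_\delta(y_n)-\mathcal E_\delta(y_{n-1})+\tfrac12B(y_{n-1},y_n)+\tfrac\kappa8\|D_n\|_\varepsilon^2\le2\kappa\|f_n\|_\varepsilon^2 .$$

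Summation concludes the proof. ∎

Note that $\mathcal E_\delta(y_0)\le M/\mu^2$ and $\|v\|^2\le C(1+\mathcal E_\delta(v))$. Comparison with $f=0$ therefore shows that all optimal values are at most $C$. In particular, optimal controls satisfy $\|f\|_*\le C$.

The next lemma passes between (2.1) and (2.2) without a Gronwall argument. Let $\Pi f$ be the function that equals the mean of $f$ on each $I_n$, so that $\|\Pi f\|_*\le\|f\|_*$.

**Lemma 2.2.** *Let Assumptions 1.1.a hold.*

1. *Every discrete pair $(y,f)$ has distance at most $3\big(2\kappa\sum_nB(y_{n-1},y_n)\big)^{1/2}$ from a continuous pair.*

2. *Let $\hat y\in H^1(0,S;H)$ and $\bar y,f\in L^2(0,S;H)$ satisfy $\dot{\hat y}+\nabla\mathcal E_\delta(\bar y)=f$, $\hat y(0)=y_0$ and $\hat y(s_n)\in H^1(\Omega)$. Then $(\hat y,\Pi f)$ has distance at most $3\sqrt{2\beta}$ from a discrete pair, where*
$$\beta=\sum_n\int_{I_n}B(\hat y(s_n),\bar y(s))\,ds .$$

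*Proof.* 1. Let $\hat y$ be the piecewise linear interpolant of $(y_n)$. Let $z$ solve (2.1) with $z(0)=y_0$ and the feedback control

$$\tilde f=f_n+2(y_n-z)\quad\text{on }I_n .\tag{2.5}$$

Then $\dot z-\dot{\hat y}+\nabla\Phi(z)-\nabla\Phi(y_n)=0$ on $I_n$. We test with $z-\hat y$ and use (2.4) and the convexity of $B(\cdot,y_n)$:

$$\frac d{ds}\|z-\hat y\|_\varepsilon^2+\|z-y_n\|_\varepsilon^2\le2B(\hat y,y_n)\le2B(y_{n-1},y_n).$$

Integration bounds both $\max_n\|z(s_n)-y_n\|_\varepsilon^2$ and $\frac14\|\tilde f-f\|_*^2$ by $2\kappa\sum_nB(y_{n-1},y_n)$.

2. Put $z_0=y_0$ and define $z_n$ by the strictly convex problem

$$z_n-z_{n-1}+\kappa\nabla\Phi(z_n)=\int_{I_n}(f+2\bar y)\,ds .$$

This is (2.2) with the control $\tilde f=\Pi f+2\Pi(\bar y-z)$. The errors $e_n=z_n-\hat y(s_n)$ satisfy

$$e_n-e_{n-1}+\int_{I_n}\big(\nabla\Phi(z_n)-\nabla\Phi(\bar y)\big)\,ds=0 .$$

Testing with $e_n$ and using (2.4) yields

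$$\|e_n\|_\varepsilon^2-\|e_{n-1}\|_\varepsilon^2+\int_{I_n}\|z_n-\bar y\|_\varepsilon^2\,ds\le2\int_{I_n}B(\hat y(s_n),\bar y)\,ds .$$

We sum over $n$ and conclude as before. ∎

These two lemmas lead to the order $\sqrt\kappa$. To reach the order $\kappa$ we use that stationary controls are more regular in time. Put

$$R_n=B(y_{n-1},y_n)+B(y_n,y_{n-1}),\qquad [\varphi]_n^2=\int_\Omega\varepsilon|\nabla\varphi|^2+\varepsilon^{-1}(1+y_n^2)\varphi^2\,dx .$$

Since $v^2+vw+w^2\ge\frac34w^2$ for real $v,w$, we have

$$R_n/\kappa=\big(\mathcal E_\delta'(y_n)-\mathcal E_\delta'(y_{n-1})\big)D_n+2\kappa\|D_n\|_\varepsilon^2\ \ge\ \tfrac34\mu\kappa[D_n]_{n-1}^2 .\tag{2.6}$$

**Lemma 2.3.** *Let Assumptions 1.1 hold and $A_\delta\in C^2$. Let $(y,f)$ be the discrete pair of a stationary point of $j_{\tau,\delta}$, and put $f_{N+1}=-\varepsilon(y_N-y_\Omega)/\lambda$. If $\|f\|_*+\|f_{N+1}\|_\varepsilon\le K$, then*

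$$\sum_nR_n+\kappa\max_n\|D_n\|_\varepsilon^2\le C(\kappa+\varepsilon\eta^2),$$

*where $C$ depends only on $\Omega,\mu,M$ and $K$.*

*Proof.* By [5, Corollary 2.5], stationarity means $\lambda u_n+p_n=0$. Here $p_{N+1}=y_N-y_\Omega$, and $p_n\in H^1(\Omega)$ solves $\mathcal E_\delta''(y_n)(p_n,\varphi)=\frac\varepsilon\tau(p_{n+1}-p_n,\varphi)$ for all $\varphi\in H^1(\Omega)$. In our variables this reads

$$\langle f_{n+1}-f_n,\varphi\rangle=\kappa\,\mathcal E_\delta''(y_n)(f_n,\varphi),\qquad n=1,\dots,N.\tag{2.7}$$

From $\psi''(y)=3y^2-1$ we get

$$\mathcal E_\delta''(y_n)(v,v)\ge\mu[v]_n^2-2\|v\|_\varepsilon^2,\qquad|\mathcal E_\delta''(y_n)(v,w)|\le C[v]_n[w]_n .$$

Testing (2.7) with $f_n$ and summing gives

$$\tfrac12\|f_1\|_\varepsilon^2+\mu\kappa\sum_n[f_n]_n^2\le\tfrac12\|f_{N+1}\|_\varepsilon^2+2\|f\|_*^2\le C.\tag{2.8}$$

Let $n\ge2$. By (2.2) and (2.6),

$$R_n/\kappa=\langle f_n-f_{n-1},D_n\rangle-\langle D_n-D_{n-1},D_n\rangle+2\kappa\|D_n\|_\varepsilon^2 .$$

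By (2.7) and (2.6), the first term on the right is at most $C[f_{n-1}]_{n-1}R_n^{1/2}$. Hence

$$\frac{R_n}{2\kappa}+\frac12\|D_n\|_\varepsilon^2\le\frac12\|D_{n-1}\|_\varepsilon^2+C\kappa[f_{n-1}]_{n-1}^2+2\kappa\|D_n\|_\varepsilon^2 .\tag{2.9}$$

For $n=1$ we have $R_1/\kappa=\langle f_1-D_1,D_1\rangle-\mathcal E_\delta'(y_0)D_1+2\kappa\|D_1\|_\varepsilon^2$. Assumptions 1.1.b and (2.6) give

$$|\mathcal E_\delta'(y_0)D_1|\le M\|D_1\|_\varepsilon+\varepsilon\eta|\Omega|^{1/2}\|\nabla D_1\|\le M\|D_1\|_\varepsilon+C\sqrt\varepsilon\,\eta R_1^{1/2}/\kappa .$$

Therefore

$$\frac{R_1}{2\kappa}+\frac12\|D_1\|_\varepsilon^2\le\frac12(\|f_1\|_\varepsilon+M)^2+2\kappa\|D_1\|_\varepsilon^2+C\varepsilon\eta^2/\kappa .$$

We add (2.9) up to an arbitrary index and use (2.8) and Lemma 2.1. ∎

A bound on the cost provides the constant $K$, because $\|f\|_*^2\le2J/\lambda$ and $\|f_{N+1}\|_\varepsilon^2\le2\varepsilon J/\lambda^2$.

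**Theorem 2.4.** *Under Assumptions 1.1.a it holds $|m_{\tau,\delta}-m_{0,\delta}|\le C\sqrt\kappa$. If also 1.1.b holds and $A_\delta\in C^2$, then $|m_{\tau,\delta}-m_{0,\delta}|\le C(\kappa+\eta\sqrt\kappa)$.*

*Proof.* As the values are bounded, it suffices to compare their square roots. We apply Lemma 2.2(1) to an optimal discrete pair. Together with Lemma 2.1 and (2.3) this gives $m_{0,\delta}^{1/2}\le m_{\tau,\delta}^{1/2}+C\sqrt\kappa$.

Conversely, let $(y,f)$ be an optimal continuous pair and $g=\nabla\mathcal E_\delta(y)$. For almost every $s\in I_n$,

$$B(y(s_n),y(s))=\int_s^{s_n}\langle g(r)-g(s),\dot y(r)\rangle\,dr+\|y(s_n)-y(s)\|_\varepsilon^2 .$$

So Lemma 2.2(2) applies with $\hat y=\bar y=y$ and $\beta\le2\kappa\|g\|_*\|\dot y\|_*+\kappa^2\|\dot y\|_*^2\le C\kappa$. This proves the first assertion.

Under the additional hypotheses, Lemmas 2.2(1) and 2.3 give $m_{0,\delta}^{1/2}\le m_{\tau,\delta}^{1/2}+C(\kappa+\eta\sqrt\kappa)$.

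For the converse, take an optimal discrete pair for the step $\tau/2$. We apply Lemma 2.2(2) with its piecewise linear interpolant as $\hat y$ and its piecewise constant one as $\bar y$. Then $\beta$ is at most $\kappa/2$ times the sum of the $R_n$ on the fine grid. By Lemma 2.3,

$$m_{\tau,\delta}^{1/2}\le m_{\tau/2,\delta}^{1/2}+C(\kappa+\eta\sqrt\kappa).$$

We use this for $\tau,\tau/2,\tau/4,\dots$ and sum the geometric series. The values $m_{2^{-i}\tau,\delta}$ tend to $m_{0,\delta}$ by the first assertion, which completes the proof. ∎

## 3 Uniform convergence with respect to the regularization

We now compare $A$ and $A_\delta$ in continuous time. With a linear feedback like (2.5), the energy estimate gives only the bound $\eta/\sqrt\varepsilon$, because the feedback acts in all of $\Omega$. The pure phases need no stabilization, so we use instead

$$k(y,z)=(2-z^2-zy-y^2)_+\,(z-y).$$

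This function is Lipschitz continuous with compact support in $\mathbb R^2$.

**Theorem 3.1.** *Let Assumptions 1.1.a hold, and let $(y,f)$ be a continuous pair for $A$ with $\|f\|_*\le K$. Let $z$ solve (2.1) with $z(0)=y_0$ and the control $f-k(y,z)$. Then*

$$\sup_s\|z-y\|_\varepsilon+\|k(y,z)\|_*\le C\eta,$$

*where $C$ depends also on $K$. The same is true with the roles of $A$ and $A_\delta$ exchanged.*

*Proof.* Put $e=z-y$, $F=A_\delta'(\nabla z)-A'(\nabla y)$ and $\eta_\varepsilon=\varepsilon\eta$. Subtracting the equations gives

$$(\dot e,\varphi)+\varepsilon^2(F,\nabla\varphi)+(b\,e,\varphi)=0,\qquad b=\max\{z^2+zy+y^2-1,\,1\}\ge1 .\tag{3.1}$$

We first bound $e$ locally. Fix $x_0\in\mathbb R^d$ and $\ell>0$, and let

$$\omega=\exp(-\theta|x-x_0|/\varepsilon),\qquad\theta=(\mu^3/2)^{1/2},\qquad\phi=\min\{e^2,\ell\}.$$

Then $\omega\phi e$ is an admissible test function, and $\nabla(\phi e)=\tilde\phi\nabla e$ with $\phi\le\tilde\phi\le3\phi$. Writing $P=\varepsilon|\nabla e|$, we have

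$$\varepsilon^2F\cdot\nabla e\ge\frac\mu2P^2-\frac{\eta_\varepsilon^2}{2\mu},\qquad\varepsilon|F|\le\frac P\mu+\eta_\varepsilon .$$

Young's inequality and $\phi^2\le\phi e^2$ now give

$$\begin{aligned}\varepsilon^2F\cdot\nabla(\omega\phi e)&\ge\omega\phi\Big(\frac\mu2P^2-\frac{3\eta_\varepsilon^2}{2\mu}-\theta\Big(\frac P\mu+\eta_\varepsilon\Big)|e|\Big)\\&\ge-\omega\phi\Big(\frac{e^2}2+\frac{2\eta_\varepsilon^2}\mu\Big)\ \ge\ -\frac34\omega\phi e^2-\frac{4\eta_\varepsilon^4}{\mu^2}\,\omega .\end{aligned}$$

Let $X(s)=\int_\Omega\omega\int_0^e\min\{r^2,\ell\}\,r\,dr\,dx$, so that $X\le\frac12\int_\Omega\omega\phi e^2$. Then (3.1) implies $\dot X+\frac12X\le C\eta_\varepsilon^4\varepsilon^d$. As $X(0)=0$, it follows that $X\le C\eta_\varepsilon^4\varepsilon^d$ at all times. We let $\ell\to\infty$ and obtain, for every cube $Z$ of side length $\varepsilon$,

$$\int_{Z\cap\Omega}e^4\,dx\le C\eta_\varepsilon^4\varepsilon^d,\qquad\text{and hence}\qquad\int_\Omega e^4\,dx\le C\eta_\varepsilon^4 .\tag{3.2}$$

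In particular $\|e\|_\varepsilon\le C\eta$.

It remains to bound the feedback. Let $w=(1-|y|)_+$. Since $z^2+zy+y^2\ge3(y+e/2)^2$ and $(2-3r^2)_+\le6(1-|r|)_+$, we have

$$|k(y,z)|\le(6w+3|e|)\,|e| .$$

Moreover $w^2\le4\psi(y)$ and $|\nabla w|\le|\nabla y|$. So Lemma 2.1, applied to $A$, gives $\|w\|^2+\varepsilon^2\|\nabla w\|^2\le C\varepsilon$.

We extend $w$ to $\mathbb R^d$ by Stein's operator. It is bounded on both $L^2$ and $H^1$ and so preserves this estimate. Hölder's inequality, (3.2) and the rescaled imbedding $H^1(Z)\hookrightarrow L^4(Z)$ give

$$\int_{Z\cap\Omega}w^2e^2\,dx\le C\eta_\varepsilon^2\int_Zw^2+\varepsilon^2|\nabla w|^2\,dx .$$

Summing over a grid of cubes, we find

$$\|k(y,z)\|_\varepsilon^2\le C\varepsilon^{-1}(\varepsilon\eta_\varepsilon^2+\eta_\varepsilon^4)\le C\varepsilon^2\eta^2 .$$

Integration over $(0,T/\varepsilon^2)$ proves the estimate. The argument is symmetric in $A$ and $A_\delta$. ∎

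We combine the two sections and return to the original variables.

**Theorem 3.2.** *Let Assumptions 1.1.a hold.*

1. *It holds $|m_{\tau,\delta}-m|\le C(\sqrt\tau/\varepsilon+\eta)$. If also 1.1.b holds, then*
$$|m_{\tau,\delta}-m|\le C\Big(\frac\tau{\varepsilon^2}+\eta\Big).$$

2. *Let 1.1.b hold and $A_\delta\in C^2$. Let $u_\tau$ be a stationary point of $j_{\tau,\delta}$ with $j_{\tau,\delta}(u_\tau)\le K$ and states $y_n$. Then there is an exact solution $(y,u)$ of (1.2) with*
$$\varepsilon^{-1/2}\Big(\max_n\|y(n\tau)-y_n\|+\|u-u_\tau\|_{L^2(Q)}\Big)+|j(u)-j_{\tau,\delta}(u_\tau)|\le C\Big(\frac\tau{\varepsilon^2}+\eta\Big),$$
*where $C$ depends also on $K$. If $u_\tau$ is a global minimizer, then $j(u)\le m+C(\tau/\varepsilon^2+\eta)$.*

*Proof.* 1. We apply Theorem 3.1 to optimal pairs in both directions. With (2.3) this gives $|m_{0,\delta}-m|\le C\eta$. Theorem 2.4 then yields the first estimate, and also the second if $A_\delta\in C^2$.

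Otherwise we mollify $A_\delta$ with radius $\rho$ and subtract the first order Taylor polynomial at $0$. This preserves $\mu$ and changes $A_\delta'$ by at most $2\rho/\mu$. For fixed $\varepsilon$ and $\tau$, the discrete optimal values converge under uniform convergence of uniformly strongly monotone derivatives [5, Theorem 3.3(1)]. So we may let $\rho\to0$.

2. By Lemmas 2.2(1) and 2.3 there is a continuous pair for $A_\delta$ at distance at most $C(\kappa+\eta)$. Theorem 3.1 provides a pair for $A$ at distance at most $C\eta$ from that one. The statements on the cost follow from (2.3) and part 1. ∎

The weight $\varepsilon^{-1/2}$ makes the state estimate a strong one: shifting an interface by its own thickness already causes an error of order one in this norm. Note also that $\delta$ need not be coupled to $\varepsilon$ at all.

## 4 The cost of a topology change

In this section we show that $\tau/\varepsilon^2\to0$ cannot be weakened. We take $A_\delta=A$ and write $m_\tau$ for the discrete optimal value. Let $\Omega=(-1,1)^d$, let $A$ be as in Assumptions 1.1.a, and suppose that

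$$A'(re_1)=\gamma_1^2\,re_1\quad\forall r\in\mathbb R\tag{4.1}$$

for some $\gamma_1>0$. The three anisotropies in the experiments of [5] have this property. So does every even, 2-homogeneous $A$, once $e_1$ is chosen to maximize $A$ on the unit sphere.

With $c_0=\int_{-1}^1\sqrt{2\psi}=2\sqrt2/3$ we consider the data

$$y_0\equiv1,\qquad y_\Omega=\begin{cases}-1,&|x_1|<a,\\ \phantom{-}1,&|x_1|\ge a,\end{cases}\qquad0<\lambda\gamma_1c_0\le a\le\tfrac13 .\tag{4.2}$$

They satisfy Assumptions 1.1. The task is to split the cube in two, and the two new interfaces have the energy $\sigma=2^d\gamma_1c_0$.

As $\mathcal E(y_0)=0$, every continuous pair obeys the classical bound

$$\|f\|_*^2=\|\dot y+\nabla\mathcal E(y)\|_*^2\ge4\int_0^S\langle\dot y,\nabla\mathcal E(y)\rangle\,ds=4\mathcal E(y(S)).\tag{4.3}$$

**Lemma 4.1.** *Let $\mathcal E(v_\varepsilon)$ be bounded as $\varepsilon\to0$. Then*

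$$\liminf\Big(\tfrac12\|v_\varepsilon-y_\Omega\|^2+2\lambda\mathcal E(v_\varepsilon)\Big)\ge2\lambda\sigma .$$

*If $d=1$ and $\limsup\mathcal E(v_\varepsilon)<\sigma$, then $\liminf\frac12\|v_\varepsilon-y_\Omega\|^2\ge4a$.*

*Proof.* By the Modica–Mortola compactness theorem [11] and the bound in $L^4$, we may assume $v_\varepsilon\to v\in BV(\Omega;\{\pm1\})$ in $L^2(\Omega)$.

Convexity and (4.1) give $A(p)\ge\frac12\gamma_1^2p_1^2$. Hence $\mathcal E(v_\varepsilon)\ge\gamma_1\int_\Omega|\partial_1W(v_\varepsilon)|$ with $W'=\sqrt{2\psi}$. By lower semicontinuity,

$$\liminf\mathcal E(v_\varepsilon)\ge\gamma_1c_0\int_{(-1,1)^{d-1}}\#(x')\,dx',$$

where $\#(x')$ is the number of jumps of $v(\cdot,x')$.

If $\#(x')\le1$, then $v(\cdot,x')$ differs from $y_\Omega$ on the whole of one of the three intervals on which $y_\Omega$ is constant. So $\frac12\int(v-y_\Omega)^2dx_1\ge4a\ge4\lambda\gamma_1c_0$. If $\#(x')\ge2$, then $2\lambda\gamma_1c_0\,\#(x')\ge4\lambda\gamma_1c_0$. Both assertions follow. ∎

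Our competitor depends only on $\xi=x_1/(\gamma_1\varepsilon)$. For $v\in1+H^2(\mathbb R)$ let

$$E(v)=\int_{\mathbb R}\tfrac12v'^2+\psi(v)\,d\xi,\qquad G(v)=-v''+\psi'(v),$$

and let $|\cdot|_2$ be the norm of $L^2(\mathbb R)$. Two interfaces at distance $2r>0$ are described by

$$V_r=1+q_--q_+,\qquad q_\pm=\tanh\big((\xi\pm r)/\sqrt2\big).$$

This function is even, takes values in $(-1,1)$ and decreases in $r$. From $q_\pm''=\psi'(q_\pm)$ one computes

$$G(V_r)=-3(1+q_-)(1-q_+)(q_+-q_-)<0 .$$

Hence $E(V_r)$ increases to its limit $2c_0$ as $r\to\infty$. With absolute constants we thus have

$$E(V_r)\le2c_0,\qquad|G(V_r)|_2\le Ce^{-r},\qquad|\partial_rV_r|_2\le C.\tag{4.4}$$

The next lemma shows that the two interfaces annihilate under the gradient flow. At some moment this happens at a speed that is bounded below independently of their initial distance.

**Lemma 4.2.** *Let $r_0$ be large, let $\dot U+G(U)=0$ with $U(0)=V_{r_0}$, and put $h(s)=|\dot U(s)|_2$. Then $\int_0^\infty h^2\le2c_0$, and $h\ge\frac1{24}$ on some interval of length one. Moreover $U(s)-1\to0$ in $H^2(\mathbb R)$ along a sequence $s\to\infty$.*

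*Proof.* The solution is smooth and even in $\xi$. The bound on $\int h^2$ follows from the energy identity and (4.4).

Since $V_{r_0}$ is a subsolution, $U$ increases in $s$ and stays below $1$. So $U(s)-1$ converges in $L^2$ to a limit $U_\infty-1$. Along a sequence with $h(s)\to0$ the equation gives convergence in $H^2$, and $G(U_\infty)=0$.

For even $v\in1+H^2(\mathbb R)$, integration of $(\frac12v'^2-\psi(v))'=-G(v)v'$ over $(0,\infty)$ yields

$$\psi(v(0))\le|G(v)|_2\sqrt{2E(v)}.\tag{4.5}$$

Thus $\psi(U_\infty(0))=0$. As $U_\infty(0)>-1$, we get $U_\infty(0)=1$. Since also $U_\infty'(0)=0$, uniqueness for the ordinary differential equation gives $U_\infty\equiv1$.

For large $r_0$ we have $V_{r_0}(0)<0$, so $U(s_*,0)=0$ at some time $s_*$. By (4.5) and $c_0<1$ it follows that $h(s_*)\ge\frac18$. Differentiating the equation and using $\psi''\ge-1$ gives $\frac d{ds}h^2\le2h^2$. Therefore $h(s)\ge\frac18e^{s-s_*}$ for $0\le s\le s_*$. Since $h(0)\le Ce^{-r_0}$, this forces $s_*\ge1$ for large $r_0$, and then $h\ge\frac1{24}$ on $[s_*-1,s_*]$. ∎

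Along the reversed flow the control $\dot y+\nabla\mathcal E(y)$ equals $2\dot y$. The scheme replaces one of these two copies of $\dot y$ by its mean over a time step, that is, by its convolution with $\chi=\kappa^{-1}\mathbf 1_{(0,\kappa)}$. This is the source of the discount.

**Lemma 4.3.** *There is an absolute constant $c_1>0$ with the following property. If $\int_{\mathbb R}h^2\le2c_0$ and $h\ge\frac1{24}$ on an interval $I$ of length one, then*

$$\int_{\mathbb R}(h+\chi*h)^2\,ds\le8c_0(1-c_1\kappa^2)\qquad\text{for all }\kappa\in(0,1].$$

*Proof.* We use the unitary Fourier transform. For $\omega_0>0$,

$$\frac1{24}\le\int_{\mathbb R}|\hat h|\,|\widehat{\mathbf 1_I}|\,d\omega\le\Big(\frac{2c_0\omega_0}\pi\Big)^{1/2}+\Big(\int_{|\omega|>\omega_0}|\hat h|^2\,d\omega\Big)^{1/2}.$$

Fix $\omega_0$ such that the first term on the right equals $\frac1{48}$. Convolution with $\chi$ multiplies $|\hat h|^2$ by $\sin^2(\kappa\omega/2)/(\kappa\omega/2)^2$. This factor is at most $1$ everywhere. For $|\omega|>\omega_0$ it is at most $1-c\kappa^2$ with an absolute $c>0$. Hence $\int(\chi*h)^2\le2c_0-c\kappa^2/48^2$. Now use $(h+\chi*h)^2\le2h^2+2(\chi*h)^2$. ∎

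**Theorem 4.4.** *Let (4.1) and (4.2) hold and put $\alpha=a^2/(\gamma_1^2T)$. Consider a sequence with $\varepsilon\to0$ and $\tau/\varepsilon^2\to\kappa_0\in(0,1]$. Then, with absolute constants $c_1,C_1>0$:*

1. *$2\lambda\sigma\le\liminf m\le\limsup m\le2\lambda\sigma(1+C_1\alpha)$.*

2. *$\limsup m_\tau\le2\lambda\sigma(1-c_1\kappa_0^2+C_1\alpha)$.*

3. *If $d=1$ and $\alpha\le1$, then $\liminf m_\tau\ge2\lambda\sigma(1-C_2\kappa_0^2)$, where $C_2$ depends only on $\mu$.*

*Proof.* The lower bound in part 1 follows from (4.3) and Lemma 4.1. Next we prove the two upper bounds. In their proof the constants $C$ are absolute.

*The path.* Fix a large $r_0$ and $\rho\in(0,1)$. By Lemma 4.2 we can choose $L$ such that $\|U(L)-1\|_{H^2}\le\rho$ and $[0,L]$ contains the unit interval found there. Put

$$\nu=\frac{a\varepsilon}{\gamma_1T},\qquad r(t)=\log(e^{r_0}+t)+\nu t,$$

$$Y(s)=\begin{cases}1,&s\le1,\\1+(s-1)(U(L)-1),&1\le s\le2,\\U(L+2-s),&2\le s\le L+2,\\V_{r(s-L-2)},&s\ge L+2.\end{cases}$$

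On $(2,L+2)$ we have $\dot Y=G(Y)$. Let $h=|\dot Y|_2$ on this interval and $h=0$ elsewhere. Then $h$ satisfies the hypotheses of Lemma 4.3.

Let $\varrho=|\dot Y|_2+|G(Y)|_2$ outside this interval and $\varrho=0$ on it. Then $\varrho=0$ for $s<1$ and $\varrho\le C\rho$ on $(1,2)$. By (4.4), $\varrho(L+2+t)\le C\big((e^{r_0}+t)^{-1}+\nu\big)$ for $t>0$. Since $\nu^2S=\alpha$, we obtain

$$\int_0^{L+3}\varrho^2\le C(\rho^2+e^{-r_0}+\nu^2),\qquad\int_0^{S+1}\varrho^2\le C(\rho^2+e^{-r_0}+\nu^2+\alpha).$$

The same bounds hold for $\chi*\varrho$. Furthermore

$$|\chi*\dot Y+G(Y)|_2\le(h+\chi*h)+(\varrho+\chi*\varrho),$$

and the first bracket vanishes for $s>L+3$. We expand the square and use Lemma 4.3:

$$\limsup_{\varepsilon\to0}\int_0^{S+1}|\chi*\dot Y+G(Y)|_2^2\,ds\le8c_0(1-c_1\kappa_0^2)+C(\rho+e^{-r_0/2}+\alpha).\tag{4.6}$$

*The boundary condition.* Take $\zeta\in C_c^\infty((-1,1);[0,1])$ with $\zeta=1$ on $[-\frac12,\frac12]$, and replace $Y$ by

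$$Y^\varepsilon=1+\zeta(\gamma_1\varepsilon\xi)(Y-1).$$

This changes $\dot Y$ and $G(Y)$ by terms that tend to zero in $L^2((0,S+1)\times\mathbb R)$. For $s\le L+2$ this follows by dominated convergence. For $L+2\le s\le S+1$ we have $\gamma_1\varepsilon r\le a+o(1)$ with $a\le\frac13$, so the changes are exponentially small in $1/\varepsilon$. Thus (4.6) also holds for $Y^\varepsilon$.

We regard $Y^\varepsilon(s)$ as a function on $\Omega$. By (4.1) its flux is parallel to $e_1$, and it vanishes near $x_1=\pm1$. Hence $\nabla\mathcal E(Y^\varepsilon)=G(Y^\varepsilon)$. For functions of $\xi$ supported in $|x_1|<1$ we have $\|\cdot\|_\varepsilon^2=2^{d-1}\gamma_1|\cdot|_2^2$. Finally, $Y^\varepsilon(s)\to y_\Omega$ in $L^2(\Omega)$ uniformly for $s\in[S,S+1]$, because there $\gamma_1\varepsilon r\to a$.

*Sampling.* For $\vartheta\in(0,\kappa)$ put $y_n=Y^\varepsilon(s_n+\vartheta)$. Then $y_0=1$, and (2.2) holds with

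$$f_n^\vartheta=\big(\chi*\dot Y^\varepsilon+G(Y^\varepsilon)\big)(s_n+\vartheta).$$

Averaging over the shift gives

$$\frac1\kappa\int_0^\kappa\|f^\vartheta\|_*^2\,d\vartheta=2^{d-1}\gamma_1\int_\kappa^{S+\kappa}|\chi*\dot Y^\varepsilon+G(Y^\varepsilon)|_2^2\,ds .$$

We choose a shift for which $\|f^\vartheta\|_*^2$ does not exceed this mean. Note that $\frac\lambda2\,2^{d-1}\gamma_1\cdot8c_0=2\lambda\sigma$. So part 2 follows from (4.6) on letting $\rho\to0$ and $r_0\to\infty$.

For the upper bound in part 1 we use $Y^\varepsilon$ itself as the state. The same computation applies without the convolution, with $\int(2h)^2\le8c_0$ in place of Lemma 4.3.

*Part 3.* Now $A(p)=\frac12\gamma_1^2p^2$, and the constants depend only on $\mu$. Let $(y,f)$ be an optimal discrete pair. By part 2 we have $\|f\|_*\le C$ and $\|f_{N+1}\|_\varepsilon\le1$ for small $\varepsilon$. Lemmas 2.1 and 2.3 give

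$$\mathcal E(y_n)\le C,\qquad\|D_n\|_\varepsilon\le C,\qquad\sum_nR_n\le C\kappa .$$

In one dimension the first bound implies $\|y_n\|_\infty\le C$. Indeed, $W(y_n)$ has variation at most $C$ and $\min\psi(y_n)\le C$.

Put $g_n=\nabla\mathcal E(y_n)$, so that $g_0=0$. Then

$$\|f_n\|_\varepsilon^2=\|D_n-g_{n-1}\|_\varepsilon^2+2\langle D_n,g_n+g_{n-1}\rangle+\|g_n\|_\varepsilon^2-\|g_{n-1}\|_\varepsilon^2 .$$

The trapezoidal rule is exact for the quadratic part of $\mathcal E$. For the quartic part we use

$$2(v-w)(v^3+w^3)=v^4-w^4+(v+w)(v-w)^3 .$$

Multiplying by $\kappa$ and summing, we obtain

$$\|f\|_*^2\ge4\mathcal E(y_N)-C\kappa^3\sum_n\|D_n\|_\infty\|D_n\|_\varepsilon^2 .$$

On $(-1,1)$ we have $\|D_n\|_\infty^2\le\frac12\|D_n\|^2+2\|D_n\|\,\|D_n'\|\le2[D_n]_{n-1}^2$. Also $\|D_n\|_\varepsilon\le[D_n]_{n-1}$. By (2.6) the subtracted term is therefore at most

$$C\kappa\max_n\|D_n\|_\varepsilon\sum_nR_n\le C\kappa^2 .$$

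Thus $m_\tau\ge\frac12\|y_N-y_\Omega\|^2+2\lambda\mathcal E(y_N)-C\lambda\kappa^2$, and Lemma 4.1 concludes the proof. ∎

**Corollary 4.5.** *Let $\Omega=(-1,1)^d$, let $A$ satisfy (4.1), and fix $T>0$. Consider a sequence $\varepsilon\to0$ with time steps $\tau<\varepsilon^2$.*

1. *It holds $m_\tau-m\to0$ for all $\lambda>0$ and all data satisfying Assumptions 1.1 uniformly in $\varepsilon$ if and only if $\tau/\varepsilon^2\to0$.*

2. *Let $\tau/\varepsilon^2\to\kappa_0>0$, and take the data (4.2) with $a$ so small that $\alpha\le\min\{1,c_1\kappa_0^2/(2C_1)\}$. Then*
$$\limsup\frac{m_\tau}m\le1-\frac{c_1}2\kappa_0^2 .$$
*For $d=1$ also $\liminf m_\tau/m\ge1-C\kappa_0^2$, with $C$ depending only on $\mu$.*

3. *In the situation of part 2 with $d=1$, let $u_\tau$ be optimal for the discrete problem, and let $y$ solve (1.2) with the control $u_\tau$. Then*
$$\liminf\tfrac12\|y(T)-y_\Omega\|^2\ge4a=j(0).$$

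*Proof.* Part 2 is immediate from Theorem 4.4.

In part 1, sufficiency is Theorem 3.2. For necessity, pass to a subsequence on which $\tau/\varepsilon^2$ has a positive limit. Then apply part 2 together with $\liminf m\ge2\lambda\sigma>0$.

For part 3, Theorem 4.4(2) gives $\limsup\|f\|_*^2\le\limsup2m_\tau/\lambda<4\sigma$. By (4.3) the final state of the continuous equation has energy below $\sigma$ in the limit. So the second assertion of Lemma 4.1 applies. ∎

In part 3 the computed optimal control is asymptotically no better than doing nothing, although $m/j(0)$ is as small as we like for small $\lambda$. Its action is too small to produce the splitting in continuous time, however small the limiting ratio $\kappa_0$ is.

We close with the limits of these results. The feedback argument needs a control that is unconstrained and acts on all of $\Omega$, as in [5], and the spatial discretization is not treated. Theorem 3.2 places discrete minimizers near almost optimal controls, which need not be near exact minimizers. We do not know whether, in the limit $\varepsilon\to0$, the order $(\tau/\varepsilon^2)^2$ of the one-dimensional example holds for all data.
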